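# EXACTLY WHICH FORECASTERS' PREFERENCES CAN BE RECOVERED?

Claude

*Autonomous unpublished manuscript*

We determine which continuous loss functions can be recovered from point forecasts and the beliefs behind them. When forecasts must lie in the support of the belief, we give a necessary and sufficient condition for recovery on every compact outcome space and describe every identified set. On an interval, recovery fails exactly when the loss is linear, in a suitable scale, for all errors in the direction of one fixed outcome. If the outcome space cannot be embedded in the line, recovery never fails. Beliefs on at most four points carry all available information, and three points suffice on connected spaces. We then remove the support restriction. A scalar loss of the forecast error with polynomial growth is identified from unrestricted forecasts, even against state-dependent alternatives, if and only if it is *not* convex.

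## 1. INTRODUCTION

This paper asks when the point forecasts of an expected loss minimizer reveal the loss function. Which losses can be singled out from all other continuous losses? What remains unknown about the rest? In which situations must the forecaster be observed?

These questions underlie empirical work that infers objectives from forecasts, or tests rationality under unknown loss, such as Elliott, Komunjer, and Timmermann (2005) and Patton and Timmermann (2007). If a feature of the loss has no effect on any forecast, an estimate of that feature reflects only the functional form imposed.

Lieli and Stinchcombe (2013), henceforth LS, posed the nonparametric problem. They require forecasts to lie in the support of the forecaster's belief, and they isolate a degeneracy called the three-point boundary problem. Losses that avoid it on every triple from some dense set form a generic, identifiable model. LS leave open whether this condition is necessary and whether a larger model is identifiable. Lieli, Stinchcombe, and Grolmusz (2019) show that the support restriction separates Bregman losses but not generalized quantile losses, and give conditions for checking other classes.

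For unrestricted scalar forecasts the prevailing view is negative. By the principle of Osband (1985), reweighting the marginal loss by a function of the forecast preserves first-order conditions; see Gneiting (2011), Steinwart, Pasin, Williamson, and Zhang (2014), and Fissler and Ziegel (2016). On these grounds Schmidt, Katzfuss, and Gneiting (2021) argue against trying to identify the shape of the loss. Uniqueness is known in special cases, including the zero-one loss for the modal interval (Brehmer and Gneiting, 2021) and, among regular losses in higher dimensions, squared Fisher–Rao distance (Navas, 2026).

Theorem 1 solves the problem of LS without any genericity, smoothness, or convexity assumption. There are three obstructions to recovery, and two of them require a disconnected outcome space. The remaining one, which we call a hinge, includes the quantile losses but also losses whose forecasts are not quantiles. It is a global property: on an interval, one suitably placed triple without a boundary problem guarantees recovery. For vector forecasts on a region with interior, every loss is recoverable.

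Theorem 2 treats unrestricted forecasts and the traditional losses that depend only on the forecast error. Under polynomial growth, the negative view is correct precisely for convex losses. Any departure from convexity makes the optimal forecast jump as beliefs change, and the jumps determine the weight that first-order conditions leave free.

The proof of Theorem 1 starts from the three-point analysis of LS and from the proportionality of payoff differences across adjacent best response regions (Morris and Ui, 2004). Similar propagation arguments appear in the study of decomposable polytopes (Shephard, 1963). The rectangles in Appendix B are asymmetric analogues of Menger's (1928) pseudolinear quadruples.

Section 2 sets out the environment. Section 3 gives the classification and the data requirements. Section 4 treats unrestricted forecasts, and Section 5 concludes. Proofs are in the Appendixes.

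## 2. THE FORECASTING ENVIRONMENT

### 2.1. Beliefs and Forecaster Behavior

Outcomes and forecasts belong to a compact metric space $D$ with at least three points.¹ The loss from forecasting $x$ when $y$ occurs is $\ell(x,y)$, and $\ell(x,p)=\int\ell(x,y)\,p(dy)$. For compact $F\subset D$, let $\Delta(F)$ be the set of probabilities on $F$ and put
$$Br(p\mid F,\ell)=\arg\min_{x\in F}\ell(x,p),\qquad Br(p\mid\ell)=Br(p\mid \operatorname{supp}p,\ell).$$
Probabilities carry the weak topology and compact sets the Hausdorff metric.

**Assumption 1.** The econometrician observes beliefs $p_t$ and forecasts $f_t\in Br(p_t\mid\ell)$ for $t=1,2,\dots$.

### 2.2. The Loss Functions

Let $\mathscr C$ be the set of continuous losses with $\ell(y,y)=0$ and $\ell(x,y)>0$ for $x\ne y$. In the language of LS, these are the canonical losses with no bias in case of certainty. The **identified set** consists of all $m\in\mathscr C$ with $f_t\in Br(p_t\mid m)$ for every $t$.

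**DEFINITION 2.1.** *Losses $\ell,m\in\mathscr C$ are **forecast equivalent** if $Br(p\mid\ell)=Br(p\mid m)$ for all $p\in\Delta(D)$. The loss $\ell$ is **recoverable** if it is forecast equivalent only to its positive multiples.*

No data can separate forecast equivalent losses. Conversely, Proposition 3.1 gives sequences of beliefs under which the identified set is exactly the equivalence class, whatever the true loss.

## 3. NONPARAMETRIC IDENTIFICATION

### 3.1. Definitions and Examples

**DEFINITION 3.1.** *For distinct $x,y,z$, say that $y$ is **between** $x$ and $z$, written $[x\,y\,z]$, if*
$$\frac{\ell(y,x)}{\ell(z,x)}+\frac{\ell(y,z)}{\ell(x,z)}=1. \tag{1}$$
*Then $y$ is the **middle** of the triple and $\{x,z\}$ is its **outer pair**. Four points $x_0,\dots,x_3$ form a **pinwheel** if $[x_j\,x_{j-1}\,x_{j+1}]$ for every $j$ modulo 4.*

Equation (1) says that the belief on $\{x,z\}$ that makes these two forecasts equally good also makes $y$ equally good. A triple therefore has a middle exactly when it has the boundary problem of LS. Because (1) implies $\ell(y,x)<\ell(z,x)$ and $\ell(y,z)<\ell(x,z)$, a triple has at most one middle.

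Given $\phi:D\to\mathbb R$, call $\ell(\cdot,y)$ **linear above** $y$ if it is proportional to $\phi(\cdot)-\phi(y)$ on $\{\phi>\phi(y)\}$. Define **linear below** $y$ symmetrically.

**DEFINITION 3.2.** *The loss $\ell$ has a **hinge** at $c\in D$ if there is a continuous injection $\phi:D\to\mathbb R$, with $\min\phi<\phi(c)<\max\phi$, such that $\ell(\cdot,y)$ is linear above $y$ whenever $\phi(y)<\phi(c)$ and linear below $y$ whenever $\phi(y)>\phi(c)$.*

A hinge restricts only those errors that point from the realization toward $c$.

**Example 3.1**
For a generalized quantile loss on an interval, every interior point is a hinge. On $[-1,1]$, the loss
$$\ell(x,y)=|x-y|+\big(\max\{y(x-y),0\}\big)^2$$
has a hinge at 0 and nowhere else. It is not a quantile loss.

The other two obstructions arise only on disconnected spaces.

**DEFINITION 3.3.** *The loss $\ell$ has a **cut** if $D$ splits into nonempty closed sets $A,B$ such that*

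*(a) every triple that meets both sets has a middle, which is one of the two points in the same set; and*

*(b) for some continuous $k:D\to(0,\infty)$, the quantity $k(x)/\ell(z,x)-k(z)/\ell(x,z)$ is constant over $x\in A$, $z\in B$.*

*It is a **kite** if $D$ splits into nonempty closed sets $A,C$ and two points $b,d$, and there is a continuous $\phi:D\to\mathbb R$, injective on $A\cup C$, such that*

*(c) $\phi(b)$ and $\phi(d)$ lie strictly above $\phi(A)$ and strictly below $\phi(C)$;*

*(d) $\ell(\cdot,y)$ is linear above $y$ for $y\in A$ and linear below $y$ for $y\in C$;*

*(e) $\ell(\cdot,d)$ is proportional to $|\phi(\cdot)-\phi(d)|$ on each of $A$ and $C$; and*

*(f) every point of $A\cup C$ is between $b$ and $d$.*

**Example 3.2**
The number of mistakes in forecasting two binary variables has a cut: split $\{0,1\}^2$ by the first coordinate and take $k=1$. For a kite, start with absolute loss on $\{-2,-1,0,1,2\}$ and let $d=0$. Add a point $b$ with $\ell(x,b)=3-|x|$, $\ell(b,0)=3$, and $\ell(b,y)=|y|$ for $y=\pm1,\pm2$.

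### 3.2. Exact Identification

For $\ell,m\in\mathscr C$ and $x\neq y$, write $w_{xy}=m(x,y)/\ell(x,y)$. Betweenness always refers to $\ell$. Our main result is the following.

**THEOREM 1.** *Let $\ell\in\mathscr C$.*

*(i) $\ell$ is recoverable if and only if it has no hinge, has no cut, and is not a kite.*

*(ii) A loss $m\in\mathscr C$ is forecast equivalent to $\ell$ if and only if $w$ is symmetric and*

- *(T1) $w$ is constant on every triple without a middle;*
- *(T2) if $[x\,y\,z]$, then $w_{xz}=\lambda w_{xy}+(1-\lambda)w_{yz}$, where $\lambda=\ell(y,x)/\ell(z,x)$;*
- *(P) $w$ is constant on every pinwheel.*

*(iii) If $\ell$ has no hinge, its equivalence class spans a space of dimension at most two.*

Part (ii) describes the equivalence class by equations that are linear in $m$. Part (iii) says that, without a hinge, at most one parameter other than scale is unidentified.

The proof represents outcomes as points in a plane, with $w_{xy}$ the slope of the chord joining $x$ and $y$. When $w$ is not constant, such a representation yields a hinge. It can fail to exist only because of one configuration of four points. That configuration admits essentially one extension to a fifth point, which forces a cut or a kite.

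**COROLLARY 3.1.** *If $D$ is not homeomorphic to a subset of $\mathbb R$, every $\ell\in\mathscr C$ is recoverable. This covers the circle and every compact subset of $\mathbb R^n$, $n\ge2$, with nonempty interior.*

**COROLLARY 3.2.** *Let $D=[0,1]$.*

*(a) $\ell$ is recoverable if and only if it has no hinge. It suffices that one $y\in(0,1)$ fail to satisfy $[0\,y\,1]$. It also suffices that $\ell(x,y)=o(|x-y|)$ as $x\to y$, for every $y$.*

*(b) A loss $\ell(x,y)=L(x-y)$ is unrecoverable if and only if, for some $\alpha,\beta>0$ and $\theta\in\mathbb R$,*
$$L(u)=\big(\alpha 1_{\{u>0\}}+\beta 1_{\{u<0\}}\big)\left|\frac{e^{\theta u}-1}{\theta}\right|,$$
*where the last factor is $|u|$ when $\theta=0$.*

*(c) Suppose $\ell$ has hinges, with infimum $c_-$ and supremum $c_+$, and let $\phi=\ell(\cdot,0)$. Then $m\in\mathscr C$ is forecast equivalent to $\ell$ if and only if*
$$m(x,y)=\ell(x,y)\,\frac{\psi(x)-\psi(y)}{\phi(x)-\phi(y)}\qquad(x\ne y)$$
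*for some $\psi$ that is an affine function of $\phi$ on each of $[0,c_-]$ and $[c_+,1]$.*

These results answer the question left open by LS. Their generic class consists of recoverable losses, because a nonconstant $w$ is nonconstant on an open set of triples, each of which has a middle by (T1). The inclusion can be strict. Capped absolute loss $\min\{|x-y|,1/3\}$ on $[0,1]$ has a boundary problem on every short triple, yet it is recoverable by part (a) with $y=1/2$. The maximal identifiable models consist of all recoverable losses together with one ray from each remaining equivalence class.

### 3.3. The Variation in $\{p_t\}$ Needed for Identification

Call $\{p_t\}$ **$n$-rich** if the closure of $\{(p_t,\operatorname{supp}p_t)\}$ contains every pair $(p,F)$ with $\#F\le n$ and $p\in\Delta(F)$. Such sequences exist by separability.

**PROPOSITION 3.1.** *If $\{p_t\}$ is 4-rich, or if it is 3-rich and $D$ is connected, then for every $\ell\in\mathscr C$ the identified set is the equivalence class of $\ell$.*

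Neither number can be lowered. Two-point beliefs identify no loss, since multiplying $\ell$ by a positive, continuous, symmetric function leaves the forecasts at those beliefs unchanged. The next example shows that four points can be necessary.

**Example 3.3**
On the integers modulo 4, let $\ell(x,y)$ equal $4,1,2$ when $x-y$ equals $1,2,3$, respectively. The whole space is a pinwheel, so $\ell$ is recoverable. The weights
$$w_{02}=1,\qquad w_{12}=w_{30}=2,\qquad w_{01}=w_{23}=3,\qquad w_{13}=4$$
satisfy (T2). By Theorem 1(ii), applied to each triple, $w\ell$ and $\ell$ give the same forecasts at all beliefs on at most three points.

## 4. IDENTIFICATION WHEN THE SUPPORT DOES NOT VARY

Now let outcomes and forecasts range over $\mathbb R$, and let every belief have a positive density. The support restriction then has no force. Following Granger (1969), suppose that the true loss depends on the forecast error.

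**Assumption 2.** $\ell(x,y)=L(x-y)$, where $L$ is continuous, zero at 0 and positive elsewhere, nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and bounded by a polynomial.

The econometrician need not know this. The model $\mathscr M$ contains every continuous, polynomially bounded $m:\mathbb R^2\to\mathbb R$ that is zero on the diagonal and positive elsewhere.

**Assumption 3.** The sequence $\{p_t\}$ includes mixtures $\sum_{j=1}^n q_jN(\mu_j,\sigma^2)$ for a dense set of parameters $(q,\mu,\sigma)$, for every $n$.

**THEOREM 2.** *Under Assumptions 1–3, $\ell$ is identified up to scale in $\mathscr M$ if and only if $L$ is not convex. If $L$ is convex, no sequence of full-support beliefs with finite expected losses identifies it.*

Thus every bounded loss satisfying Assumption 2 is identified, as is every asymmetric power loss with exponent below one. So is a convex loss after an arbitrarily small modification that destroys convexity and preserves Assumption 2.

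To see why, note that first-order conditions give $\partial_xm(x,y)=h(x)L'(x-y)$ in the smooth case. When the optimal forecast jumps, $m$ must be indifferent between the two ends of the jump. This forces $h'$ to vanish somewhere between them. A topological argument shows that a nonconvex loss has arbitrarily short jumps, and shifting the belief places these anywhere. Hence $h$ is constant.²

## 5. CONCLUSION

With forecasts confined to the support of the belief, preferences are recoverable unless the loss has one of three explicit forms, each requiring an outcome space that embeds in the line. With unrestricted forecasts and error-based losses of polynomial growth, convexity is the only obstruction. Both results assume that beliefs are observed, and both concern identification. Neither supplies a rate of convergence for an estimator.

## NOTES

1. On two points every loss is recoverable; see Example 3.1 of LS.

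2. Some growth restriction is needed. The loss $L(u)=(e^u-1)^2$ is not convex, but its expected loss is convex in $e^x$. The construction at the start of Appendix D therefore gives a different loss with the same forecasts.

## APPENDIX A: Auxiliary Results

Say that $\ell$ and $m$ **agree at** $(p,F)$ if their best response sets intersect. They **agree on** $F$ if this holds for all $p\in\Delta(F)$. The first lemma collects arguments from LS.

**LEMMA A.1.** *The pairs at which $\ell$ and $m$ agree form a closed set. If the losses agree on $F$, their best response sets coincide for all $p\in\Delta(F)$. They are forecast equivalent if and only if they agree on every finite set.*

**Proof.** The maximum theorem gives closedness. If $x\in Br(p\mid F,\ell)$, then $x$ is the only $\ell$-best response to $(1-\epsilon)p+\epsilon\delta_x$. Agreement makes it an $m$-best response there, and hence at $p$. The reverse inclusion is symmetric. Finally, the pairs $(p,\operatorname{supp}p)$ with finite support are dense in $\{(p,F):p\in\Delta(F)\}$. ■

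For symmetric $w$ and $x\neq x'$, consider the equation
$$m(x,s)-m(x',s)=w_{xx'}\,[\ell(x,s)-\ell(x',s)]. \tag{A.1}$$
It always holds for $s\in\{x,x'\}$. For other $s$ it reads
$$(w_{xs}-w_{xx'})\ell(x,s)=(w_{x's}-w_{xx'})\ell(x',s).$$

Suppose that $\ell$ and $m$ agree on a finite $F$. Their common best response regions are full-dimensional polytopes with disjoint interiors that cover $\Delta(F)$. Call two forecasts **adjacent** if their regions share a face of codimension one. The adjacency graph is connected. For adjacent $x,x'$, the two loss differences vanish on the same hyperplane, so (A.1) holds for all $s\in F$.

**LEMMA A.2.** *If $\ell$ and $m$ agree on all sets of at most three points, then $w$ is symmetric and satisfies (T1) and (T2).*

**Proof.** The indifference belief on $\{x,y\}$ determines $\ell(x,y)/\ell(y,x)$, which gives symmetry. In any triple, some point $y$ is adjacent to both others, $x$ and $z$. With $\lambda=\ell(y,x)/\ell(z,x)$ and $\lambda'=\ell(y,z)/\ell(x,z)$, equation (A.1) gives
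$$w_{xz}-w_{yz}=\lambda(w_{xy}-w_{yz}),\qquad w_{xz}-w_{xy}=\lambda'(w_{yz}-w_{xy}).$$
Subtracting yields $(1-\lambda-\lambda')(w_{xy}-w_{yz})=0$. Either $w$ is constant on the triple, or $[x\,y\,z]$ and (T2) holds. ■

## APPENDIX B: The Geometry of the Weights

Throughout this appendix, $w$ is a symmetric real function of pairs of distinct points that is continuous and satisfies (T1) and (T2). We put $m=w\ell$, with zeros on the diagonal.

Call a triple **flat** if $w$ is constant on it and **bent** otherwise. A bent triple has a middle and three distinct weights, with the outer pair carrying the intermediate one. Equation (A.1) fails exactly when $\{x,s,x'\}$ is bent with middle $s$.

The **line** $xy$ consists of $x$, $y$, and all points that form a flat triple with them. A triple with two equal weights is flat. It follows that $w$ is constant on a line and that any two of its points determine it. Lines are closed. If $w$ is nonconstant on a set, that set contains a bent triple.

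A **chart** of $S\subset D$ is a map $(\phi,\psi):S\to\mathbb R^2$ with $\phi$ injective and
$$w_{xy}=\frac{\psi(x)-\psi(y)}{\phi(x)-\phi(y)}.$$
Flat triples are the collinear ones. In a bent triple, the chord joining the $\phi$-extreme points has the intermediate slope, so the middle is the central point in the order of $\phi$.

Charts can be translated and multiplied by a nonzero scalar. The positions of two points determine the position of any point off their line, as the intersection of two lines with known slopes. Hence a chart of a set containing a bent triple is continuous and is unique up to these operations.

**LEMMA B.1.** *Let $S$ contain a bent triple.*

*(a) If some $s\in S$ is the middle of no bent triple in $S$, then $S$ has a chart.*

*(b) If every four-point subset containing a bent triple has a chart, so does $S$.*

*(c) In a chart of $S$, if $\{\phi\ge\phi(y)\}$ is not collinear, then $\ell(\cdot,y)$ is linear above $y$ on $S$. The symmetric statement holds below $y$.*

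**Proof.** (a) Take $\phi=\ell(\cdot,s)$ and $\psi=m(\cdot,s)$. By (A.1), only injectivity needs proof. Suppose $\phi(x)=\phi(x')$ with $x\neq x'$. Then $\psi(x)=\psi(x')$ and neither point is $s$. If $\phi(z)\ne\phi(x)$, then $w_{xz}=w_{x'z}$, so $z$ is on the line $xx'$. In particular, $s$ is on that line. If $\phi(z)=\phi(x)$, then $w_{zs}=w_{xs}$, so $z$ is on it too. Thus $S$ lies on one line, a contradiction.

(b) Fix a chart of a bent triple $T$, using (a). Position each other point $z$ by the chart of $T\cup\{z\}$ that extends it. Each such point lies on at most one of the three lines determined by $T$. Given two of them, $z$ and $z'$, we can therefore choose $x,x'\in T$ whose line contains neither. Normalize the chart of $\{x,x',z,z'\}$ to match at $x$ and $x'$. It then matches at $z$ and $z'$. Hence $\phi(z)\neq\phi(z')$ and their chord has slope $w_{zz'}$.

(c) Let $\phi(y)<\phi(x)<\phi(x')$, with the triple bent. The identity $w_{yx'}=\lambda w_{yx}+(1-\lambda)w_{xx'}$ determines $\lambda$. Comparing (T2) with the chart gives
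$$\frac{\ell(x,y)}{\ell(x',y)}=\frac{\phi(x)-\phi(y)}{\phi(x')-\phi(y)}.$$
If the triple is flat, compare both $x$ and $x'$ with a point above $y$ that is off their line. ■

Consider a four-point set on which $w$ is nonconstant. It has at most one flat triple. We call it a **chain** $x_1x_2x_3x_4$ if it has a chart with that order, or its reverse. We call it a **rectangle** $abcd$ if all its triples are bent and each point is between its two cyclic neighbors.

**LEMMA B.2.** *(a) In a chain $x_1x_2x_3x_4$, both $x_2$ and $x_3$ are between $x_1$ and $x_4$. Also, $\ell(\cdot,x_1)$ strictly increases along the chain and $\ell(\cdot,x_4)$ strictly decreases.*

*(b) A four-point set on which $w$ is nonconstant is exactly one of a chain, a rectangle, and a pinwheel. In the last case all its triples are bent.*

*(c) In a rectangle $abcd$, the weights $w_{ac},w_{ad},w_{bc},w_{bd}$ either all exceed $\max\{w_{ab},w_{cd}\}$ or are all less than $\min\{w_{ab},w_{cd}\}$.*

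**Proof.** Part (a) follows from Lemma B.1(c), applied at both ends.

(b) If there is no chart, Lemma B.1(a) makes each point the middle of a bent triple. Sending a point to the middle of the other three is then a permutation without fixed points. Two transpositions give a rectangle, and a 4-cycle gives a pinwheel. A rectangle is not a chain, since an end of a chain is the middle of no bent triple. A pinwheel has four distinct outer pairs, so by (a) it is not a chain either.

(c) The weight $w_{ac}$ differs from $w_{ab}$ and $w_{cd}$. Suppose $w_{cd}<w_{ac}<w_{ab}$. Then $[a\,b\,c]$ and $[a\,d\,c]$ give $w_{bc}<w_{ac}<w_{ad}$. Now $[b\,a\,d]$ gives $w_{bd}>w_{ac}$, while $[b\,c\,d]$ gives the opposite. The reversed inequalities are excluded in the same way. If $w_{ac}$ exceeds both $w_{ab}$ and $w_{cd}$, the same four relations give $w_{bc},w_{ad}>w_{ac}$ and $w_{bd}>\max\{w_{ab},w_{cd}\}$. The remaining case is symmetric. ■

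For the rest of this appendix, assume (P) as well. Every four-point set containing a bent triple is then a chain or a rectangle.

**LEMMA B.3.** *Five points that contain a rectangle can be labeled $i,o,g,r,c$ so that*
$$igcr\ \text{ and }\ ogcr\ \text{ are rectangles},\qquad oigc,\ \ oirc,\ \ riog\ \text{ are chains},$$
*and $\{o,i,g\}$ is the only flat triple.*

**Proof.** Let $abcd$ be the rectangle and $e$ the fifth point. If $\{a,b,c,e\}$ is a rectangle, then $[a\,e\,c]$. If it is a chain, then $b$ is not an end, so by Lemma B.2(a) the central point of $\{a,c,e\}$ is its middle. Thus $\{a,c,e\}$ has a middle, and so does $\{b,d,e\}$.

*Case 1: one of these middles is not $e$.* Say $[e\,a\,c]$. Then $eabc$ and $eadc$ are chains, so $\ell(a,e)$ is less than both $\ell(b,e)$ and $\ell(d,e)$. This prevents $\{b,a,d,e\}$ from being a rectangle, or a chain with $e$ at an end. After exchanging $b$ and $d$ if necessary, it is the chain $daeb$.

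The triple $\{a,b,e\}$ has different central points in $eabc$ and $daeb$, so it is flat. The other triples of those two chains are therefore bent. If $\{e,b,c,d\}$ were a chain, the bent triples $[e\,b\,c]$ and $[b\,c\,d]$ would force the order $ebcd$, and hence $[e\,b\,d]$. But $daeb$ gives $[b\,e\,d]$. So $ebcd$ is a rectangle. Take $(i,o,g,r)=(a,e,b,d)$.

*Case 2: $[a\,e\,c]$ and $[b\,e\,d]$.* If replacing a corner, say $a$, by $e$ gives a rectangle, apply Case 1 to that rectangle with $a$ as the fifth point. Otherwise all four replacements are chains, and we derive a contradiction.

The chain on $\{a,b,c,e\}$ is $aebc$ or $abec$, so the central point it assigns to $\{a,b,e\}$ is $e$ or $b$. The chain on $\{d,a,b,e\}$ assigns $e$ or $a$. Hence, if $\{a,b,e\}$ is bent, its middle is $e$. The same holds for each side of the rectangle. A chain cannot make $e$ central in both $\{a,b,e\}$ and $\{b,c,e\}$ while $b$ lies between $a$ and $c$. So exactly one of any two adjacent sides forms a flat triple with $e$.

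We may therefore suppose that $e$ lies on the lines $ab$ and $cd$. Then $[a\,e\,c]$ places $w_{ac}$ between $w_{ae}=w_{ab}$ and $w_{ec}=w_{cd}$, contrary to Lemma B.2(c). ■

Thus each point outside a rectangle lies on the line of exactly one side. It can replace exactly one corner to give another rectangle. That corner is an endpoint of the side, and we call it the point's **twin**.

**LEMMA B.4.** *If $e$ and $f$ lie outside a rectangle $abcd$, on the lines $ab$ and $bc$ respectively, then their twins are $a$ and $c$ respectively.*

**Proof.** If the twin of $e$ were $b$, then $aecd$ would be a rectangle. The point $f$ is not on the lines $ae=ab$, $cd$, or $da$, so it would be on $ec$. The line $fc$ would then contain $e$ and $b$, and hence $a$. But $\{a,b,c\}$ is bent. The argument for $f$ is symmetric. ■

## APPENDIX C: Proofs for Section 3

**Proof of Theorem 1(ii).** *Necessity.* We use only agreement on sets of at most four points. Lemma A.2 gives everything except (P). If $w$ were nonconstant on a pinwheel, all its triples would be bent. Equation (A.1) would then fail at some $s$ for each pair $\{x_j,x_{j+1}\}$. Only $\{x_0,x_2\}$ and $\{x_1,x_3\}$ could be adjacent, contradicting the connectedness of the adjacency graph.

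*Sufficiency.* Let $F$ be finite, $p\in\Delta(F)$, and $a\in Br(p\mid F,m)$. By Lemma A.1, it is enough to show that $a\in Br(p\mid F,\ell)$. Suppose not. Among the $b\in F$ with $\ell(b,p)<\ell(a,p)$, choose one that minimizes $\ell(b,a)$.

Let $Y$ be the set of $y\in F$ such that $\{a,y,b\}$ is bent with middle $y$. If $Y$ were empty, (A.1) would give $m(b,p)<m(a,p)$. So $Y$ is nonempty. Each $y\in Y$ has $\ell(y,a)<\ell(b,a)$, and hence $\ell(y,p)\geq\ell(a,p)$. We obtain a contradiction by finding $y,z\in Y$, $\eta\in[0,1]$, and $\theta\in(0,1)$ with
$$(1-\eta)\ell(y,s)+\eta\,\ell(z,s)\le(1-\theta)\ell(a,s)+\theta\,\ell(b,s)\quad\text{for all }s\in F, \tag{C.1}$$
and integrating against $p$.

Put $J(y)=|w_{ay}-w_{yb}|$. We use the following observation, and its mirror image with $a$ and $b$ exchanged:

(∗) If $s\in F$, $asyb$ is a chain, and $\{s,y,b\}$ is flat, then $s\in Y$ and $J(s)>J(y)$.

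Indeed, the other triples of the chain are bent, so $w_{ay}$ lies strictly between $w_{as}$ and $w_{sy}=w_{sb}=w_{yb}$.

*Case 1: no rectangle in $F$ has $a$ and $b$ as opposite corners.* Choose $y\in Y$ to maximize $J$. Take $z=y$ and $\theta=\ell(y,a)/\ell(b,a)$. Then (C.1) holds at $s=a,b,y$. For any other $s$, the set $\{a,y,b,s\}$ is a chain with $\phi(y)=(1-\theta)\phi(a)+\theta\phi(b)$. By symmetry, it suffices to consider $sayb$ and $asyb$. In the first, Lemma B.1(c) gives equality in (C.1). In the second, $\{s,y,b\}$ is bent by (∗), so
$$\ell(y,s)=\frac{\phi(y)-\phi(s)}{\phi(b)-\phi(s)}\,\ell(b,s)\le\theta\,\ell(b,s).$$

*Case 2: there is such a rectangle $aybz$.* Choose it to maximize $J(y)+J(z)$. Plot its corners at $(\ell(\cdot,a),\ell(\cdot,y))$. Then $a$ is strictly leftmost, $b$ rightmost, $y$ lowest, and $z$ highest, so the segments $ab$ and $yz$ cross. The crossing gives $\theta,\eta\in(0,1)$ with equality in (C.1) at $s=a,y$. By (1), on the corners $\ell(\cdot,b)$ is affine in $\ell(\cdot,a)$ and $\ell(\cdot,z)$ is affine in $\ell(\cdot,y)$. Equality therefore holds at all four corners.

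For any other $s\in F$, label the five points as in Lemma B.3, so that $s$ is $o$ or $i$ and $c$ is a corner.

- If $s=o$, the points $i,g,r$ are all between $o$ and $c$. Thus $\ell(\cdot,s)$ is affine in $\ell(\cdot,c)$ on the corners, and equality holds again.
- If $s=i$, then $\ell(\cdot,s)$ equals a decreasing affine function of $\ell(\cdot,c)$ at $i,g,r,c$. That function is zero at $i$ and negative at $o$, because $\ell(o,c)>\ell(i,c)$. So $\ell(o,s)$ exceeds it, and (C.1) holds provided $o\in\{a,b\}$. If instead $o\in\{y,z\}$, then $\{g,r\}=\{a,b\}$. By (∗) for the chain $riog$, replacing $o$ by $i$ would increase $J(y)+J(z)$, which is impossible. ■

**Proof of Theorem 1(i).** *Each structure prevents recovery.* It suffices to find a bounded, nonconstant, symmetric $v$ that is continuous off the diagonal and satisfies (T1), (T2), and (P). Then $(1+\epsilon v)\ell$ belongs to $\mathscr C$ for small $\epsilon$ and is equivalent to $\ell$.

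Suppose $v$ is the chord slope of some $(\phi,\psi)$ with $\phi$ injective. Conditions (T1) and (T2) hold if, in every noncollinear triple, $\ell(\cdot,x)$ is linear above the lowest point $x$ and $\ell(\cdot,z)$ is linear below the highest point $z$. Condition (P) then follows from Lemma B.2(b). We call this the slope criterion.

*Hinge.* Normalize $\phi(c)=0$ and take $\psi=\max\{\phi,0\}$. A noncollinear triple has points on both sides of $c$, so the slope criterion applies.

*Cut.* Let $t$ be the constant in Definition 3.3(b). Put $v=t$ within $A$, $v=0$ within $B$, and
$$v_{xz}=t+\frac{k(z)}{\ell(x,z)}=\frac{k(x)}{\ell(z,x)}\qquad(x\in A,\ z\in B).$$
If $[x\,x'\,z]$ with $x,x'\in A$, then $v_{xz}-t=(v_{x'z}-t)\,\ell(x',z)/\ell(x,z)$, which is (T2). Triples with two points in $B$ are similar. In every mixed triple, the outer pair crosses the cut and has a smaller weight than the other crossing pair.

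A pinwheel with $v$ nonconstant has no flat triple, so it has two points on each side. Its four outer pairs would be all four crossing pairs, including one of largest weight. This is impossible, so (P) holds.

*Kite.* Normalize $\phi(b)=0$. Put $\psi=\max\{\phi,0\}$ off $d$, and $\psi(d)=\delta$. Let $v$ be the chord slope, except that $v_{bd}=\gamma$. The slope criterion applies on $D\setminus\{b\}$ and on $D\setminus\{d\}$.

Write $\ell(x,d)/\ell(b,d)$ as $\kappa_A|\phi(x)-\phi(d)|$ on $A$ and $\kappa_C|\phi(x)-\phi(d)|$ on $C$. For the remaining triples $[b\,x\,d]$, condition (T2) reduces to
$$\gamma=\kappa_A\delta,\qquad \gamma-1=\kappa_C(\phi(d)-\delta).$$
These equations have a solution because $\kappa_A,\kappa_C>0$. A four-point set containing $b$ and $d$ has that outer pair twice, so it is not a pinwheel. Compactness of $A$ and $C$ makes $v$ bounded.

*There is no other obstruction.* Suppose $m$ is equivalent to $\ell$ and $w$ is nonconstant.

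*Case 1: $D$ contains no rectangle.* By Lemma B.1(b), $D$ has a continuous chart. Order $D$ by $\phi$. Let $u_-$ be the largest point such that $\{x\le u_-\}$ is collinear, and $u_+$ the smallest such that $\{x\ge u_+\}$ is collinear. They exist by compactness and continuity.

Since $D$ is not collinear, $u_-\le u_+$, $u_-\ne\max D$, and $u_+\ne\min D$. So some $c\in[u_-,u_+]$ is not an extreme point of $D$. By Lemma B.1(c), every such $c$ is a hinge.

*Case 2: there is a rectangle $abcd$, and the lines of two opposite sides cover $D$.* Call these lines $A=ab$ and $B=cd$, and their weights $\rho_A$ and $\rho_B$. They are closed and disjoint, and every mixed triple is bent.

By replacing twins, any $x\in A$ and $z\in B$ belong to a rectangle with one side in $A$ and the opposite side in $B$. Let $x'$ be another point of $A$. If it is a corner, the middle of $\{x,x',z\}$ is $x$ or $x'$. If not, Lemma B.3 has $\{o,i,g\}\subset A$ and $z\in\{c,r\}$, and the chains $oigc$ and $riog$ give the same conclusion. Together with the symmetric argument for $B$, this proves Definition 3.3(a).

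By (A.1), the quantity $k(z)=(w_{xz}-\rho_A)\ell(x,z)$ does not depend on $x\in A$. Likewise $k(x)=(w_{xz}-\rho_B)\ell(z,x)$ does not depend on $z\in B$. The function $k$ is continuous, and
$$\frac{k(x)}{\ell(z,x)}-\frac{k(z)}{\ell(x,z)}=\rho_A-\rho_B.$$
By Lemma B.2(c), $k$ has one strict sign on $abcd$, and on each rectangle obtained from it by one replacement. It therefore has one sign on $D$. Either $k$ or $-k$ gives a cut.

*Case 3: there is a rectangle, and the lines of two adjacent sides both contain outside points.* Say these sides are $ab$ and $bc$. By Lemma B.4, all outside points on them have twins $a$ and $c$ respectively. An outside point on $cd$ or $da$ would force one of these twins to be $b$, so there is none.

Let $A$ and $C$ be the lines $ab$ and $bc$ with $b$ removed. Each has at least two points, and $D=A\cup C\cup\{b,d\}$. Applying Lemma B.4 to the rectangles $xbcd$ shows that $xbzd$ is a rectangle for all $x\in A$, $z\in C$. This gives Definition 3.3(f).

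The point $d$ lies in no flat triple, so by Lemma B.3 it belongs to every rectangle. A rectangle without $b$ would consist of $d$, two points of $A$, and one of $C$, or the reverse. Adding $b$ would give five points containing three rectangles, contrary to Lemma B.3. Hence $D\setminus\{b\}$ and $D\setminus\{d\}$ have charts.

Normalize these charts to coincide on $A\cup C$, which contains a bent triple. This defines a continuous $\phi$ on $D$. After a change of sign if needed, the rectangles give (c), and Lemma B.1(c) gives (d) and (e).

Finally, $A\cup\{b\}$ is closed. If $b$ were a limit of points of $A$, conditions (c) and (e) would give $\ell(x,d)\ge\ell(b,d)$ on $A$, contradicting (f). So $A$ is closed, and likewise $C$. Thus $\ell$ is a kite. ■

**Proof of Theorem 1(iii).** Suppose an equivalent loss has nonconstant weights $w$. Since there is no hinge, $w$ has a rectangle $abcd$. Let $w'$ be the weights of any other equivalent loss. Choose constants so that $v=w'-\alpha w-\beta$ has $v_{ab}=v_{bc}=0$. Then $v$ satisfies (T1), (T2), and (P).

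If $v$ were nonconstant on the corners, they would form a chain for $v$ in which $a$, $c$, and $d$ are all middles of bent triples. A chain has only two interior points, so $v=0$ on the corners.

Thus $abcd$ is a rectangle for $w+\tau v$ for every real $\tau$. Each outside point $e$ lies on the line of the same side, say $ab$, for two values of $\tau$. This gives $v_{ea}=0$. All of $D$ therefore lies on one line for $v$, and $v=0$. ■

**Proof of Corollary 3.1.** A hinge embeds $D$ in $\mathbb R$. Under a cut, $\ell(\cdot,z)$ is injective on the side opposite $z$, so both sides embed, and they are disjoint compact sets. In a kite, $A\cup C$ embeds and $b,d$ are isolated. ■

**Proof of Corollary 3.2.** (a) Cuts and kites require a disconnected space. Under a hinge $c$, the function $\phi$ is monotone, and we take it to be increasing. Then $\ell(\cdot,0)$ is proportional to $\phi-\phi(0)$ and $\ell(\cdot,1)$ to $\phi(1)-\phi$, so $[0\,y\,1]$ for every $y\in(0,1)$. Under the $o(|x-y|)$ condition, the continuous function $\phi$ would have right derivative zero on $[0,c)$, and so would be constant there.

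(b) Under a hinge we may take $\phi=L$ on $[0,1]$. For $y<c$ and $0\le u\le1-y$, we then have $L(y+u)=L(y)+\kappa(y)L(u)$ for some $\kappa(y)$. Exchanging small $y$ and $u$ gives $\kappa(y)=1+\gamma L(y)$ for a constant $\gamma$.

For small $y$ and all such $u$, either $L$ is additive ($\gamma=0$) or $1+\gamma L$ is multiplicative. By continuity, $L$ has the stated form on $[0,1]$. The proportionality of $L(x-1)$ to $\phi(1)-\phi(x)$ gives the negative half. Conversely, $\phi(x)=(e^{\theta x}-1)/\theta$ makes every interior point a hinge.

(c) Constant weights have the stated form. Nonconstant weights fall under Case 1 of the classification, and Lemma B.1(c) lets us take $\phi=\ell(\cdot,0)$. Every point of $[u_-,u_+]\cap(0,1)$ is a hinge, so $c_-\le u_-$ and $u_+\le c_+$. This proves necessity. Conversely, a noncollinear triple $x<y<z$ has $x<c_+$ and $z>c_-$. There is then a hinge above $x$ and a hinge below $z$, so the slope criterion applies. ■

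**Proof of Proposition 3.1.** If $\{p_t\}$ is $n$-rich, Lemma A.1 shows that any $m$ in the identified set agrees with $\ell$ on all sets of at most $n$ points. For $n=4$, the proof of Theorem 1(ii) applies. For $n=3$, it remains to derive (P) from connectedness.

Suppose $w$ is nonconstant on a pinwheel $x_0,\dots,x_3$. Let $U$ be the set of $e$ for which $e,x_1,x_2,x_3$ is a pinwheel in that order. Since $\{x_1,x_2,x_3\}$ is bent, all triples of these pinwheels are bent. The strict ordering of their weights survives small changes in $e$, so $U$ is open.

A limit of points of $U$ cannot be $x_1$, since $\ell(e,x_1)>\ell(x_3,x_1)$ on $U$. It cannot be $x_3$, since $\ell(e,x_3)>\ell(x_2,x_3)$. It cannot be $x_2$, since $\{x_1,x_2,x_3\}$ would then have both $x_1$ and $x_3$ as middles. At any other limit, the equations (1) persist. Thus $U$ is open, closed, nonempty, and proper, a contradiction. ■

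## APPENDIX D: Proof of Theorem 2

Suppose first that $L$ is convex. Let $h=1$ on $(-\infty,0)$ and $h=2$ on $[0,\infty)$. Osband's reweighting gives
$$m(x,y)=h(x)[L(x-y)-L(-y)]+h(y)L(-y).$$
This loss is continuous, satisfies $\ell\le m\le2\ell$, and is not a multiple of $\ell$. Moreover,
$$m(x,p)-m(0,p)=h(x)[\ell(x,p)-\ell(0,p)].$$
By convexity, the bracket is negative on at most one side of 0. The two losses therefore have the same minimizers.

Now suppose that $L$ is not convex and that $m\in\mathscr M$ rationalizes the forecasts.

*Step 1: Smoothing.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The convolution $L*\varphi_\sigma$ is real analytic and polynomially bounded, and
$$\frac{(L*\varphi_\sigma)'(u)}{\varphi_\sigma(u)}=\int e^{ut/\sigma^2-t^2/2\sigma^2}\,dL(t).$$
By Assumption 2, the right side has positive derivative and runs from $-\infty$ to $+\infty$. The convolution thus has one critical point $u_\sigma$, a minimum with positive second derivative, and $u_\sigma$ is continuous in $\sigma$. This is a form of the strong unimodality of the normal law (Ibragimov, 1956).

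Since $L*\varphi_\sigma\to L$ pointwise as $\sigma\to0$, we can fix $\sigma$ for which the convolution is not convex. Define
$$\Lambda(u)=(L*\varphi_\sigma)(u+u_\sigma),\qquad M(x,\mu)=m\big(x,N(\mu-u_\sigma,\sigma^2)\big).$$
For a finitely supported positive measure $q$, put $G_q(x)=\int\Lambda(x-\mu)\,q(d\mu)$ and $M(x,q)=\int M(x,\mu)\,q(d\mu)$. The minimizers of $G_q$ exist and lie in the convex hull of the support of $q$.

Taking limits in Assumption 3, some minimizer of $G_q$ minimizes $M(\cdot,q)$. Adding $\epsilon\delta_x$ to $q$ makes any given minimizer $x$ the only one. Letting $\epsilon\to0$ shows that
$$\arg\min G_q\subset\arg\min M(\cdot,q)\quad\text{for all }q. \tag{D.1}$$
This property survives a common shift of both arguments of $M$. It therefore holds for
$$\widetilde M(x,\mu)=\int M(x+\tau,\mu+\tau)\,\rho(\tau)\,d\tau=\int M(s,\mu+s-x)\,\rho(s-x)\,ds,$$
where $\rho$ is any smooth, compactly supported density. The second expression shows that $\widetilde M$ is smooth.

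*Step 2: First-order conditions.* Fix $x$ and $\mu\ne x$. For $\mu'$ on the opposite side of $x$, choose $\epsilon>0$ so that $x$ is a critical point of $\Lambda(\cdot-\mu')+\epsilon\Lambda(\cdot-\mu)$. As $\mu'\to x$, we have $\epsilon\to0$, and this function converges in $C^2$ on compact sets to $\Lambda(\cdot-x)$. For $\mu'$ close to $x$, its minimizers therefore lie in a neighborhood of $x$ on which it is strictly convex. Hence $x$ is its global minimizer.

By (D.1), the ratio $\partial_x\widetilde M(x,\mu)/\Lambda'(x-\mu)$ takes the same value at $\mu$ and at all such $\mu'$. Since $\mu$ was arbitrary, the ratio does not depend on $\mu$. Thus, for a smooth function $h$,
$$\partial_x\widetilde M(x,\mu)=h(x)\Lambda'(x-\mu). \tag{D.2}$$

*Step 3: Some $G_q$ has two minimizers.* Suppose not, and let $u>0>v$. As $t$ runs from 0 to 1, the minimizer of $(1-t)\Lambda(\cdot+u)+t\Lambda(\cdot+v)$ moves continuously from $-u$ to $-v$. When it equals 0, the first- and second-order conditions give
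$$\frac{\Lambda''(u)}{\Lambda'(u)}\ge\frac{\Lambda''(v)}{\Lambda'(v)}.$$
This is a local form of the signed-ratio condition of Quah and Strulovici (2012). Choose a constant $\kappa$ separating all values on the left from all values on the right. Then $\Lambda''\ge\kappa\Lambda'$ everywhere, so $e^{-\kappa u}\Lambda'(u)$ is nondecreasing. If $\kappa\neq0$, then $\Lambda$ grows exponentially in one direction. If $\kappa=0$, it is convex. Both are contradictions.

*Step 4: Two minimizers can be arbitrarily close.* Let $\eta$ be the infimum, over all $q$, of the distances between distinct minimizers of $G_q$. Suppose $\eta>0$. After a shift, some $G=G_q$ has minimizers 0 and $\delta$ with $\eta\le\delta<4\eta/3$.

For $(t,b)\in[0,1]\times[0,\delta]$, let $T(t,b)$ be the set of minimizers of $(1-t)G+t\Lambda(\cdot-b)$ over $[0,\delta]$. These are global minimizers, because each summand is at least as large outside the interval as at the nearer endpoint. If $T(t,b)$ has more than one element, its elements are more than $3\delta/4$ apart, and so lie in $[0,\delta/4]\cup[3\delta/4,\delta]$.

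Let $\chi:[0,\delta]\to\mathbb R/\mathbb Z$ equal 0 on the first quarter, rise linearly to 1 across the middle half, and equal 1 on the last quarter. Then $\chi\circ T$ is single-valued and has a closed graph, so it is continuous. It is zero on the sides $t=0$, $b=0$, and $b=\delta$, where $T$ contains an endpoint. On the side $t=1$ we have $T(1,b)=\{b\}$, so it winds once around the circle. But the boundary values of a continuous map from $[0,1]\times[0,\delta]$ to the circle have winding number zero. Hence $\eta=0$.

*Step 5: Identification.* Let $G=G_q$ have minimizers 0 and $\delta>0$. Shift $q$ by any $x$. By (D.1), (D.2), and integration by parts,
$$0=\int_0^\delta h(x+t)G'(t)\,dt=-\int_0^\delta h'(x+t)\,[G(t)-G(0)]\,dt.$$
The bracket is nonnegative. It is not identically zero on $[0,\delta]$, because $G$ is analytic and nonconstant. So $h'$ vanishes somewhere in $[x,x+\delta]$. Since $x$ is arbitrary and $\delta$ can be arbitrarily small, $h$ is constant.

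Letting $\rho$ concentrate at 0 now gives a constant $r$ such that
$$M(x,\mu)-M(x',\mu)=r\,[\Lambda(x-\mu)-\Lambda(x'-\mu)]\quad\text{for all }x,x',\mu.$$
Gaussian convolution is injective on continuous, polynomially bounded functions. Therefore
$$m(x,y)-m(x',y)=r\,[L(x-y)-L(x'-y)]\quad\text{for all }x,x',y.$$
Setting $x'=y$ gives $m=r\ell$, and $r>0$ because $m\in\mathscr M$. ■
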